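# Tight Upper-Level Complexity of Convex Simple Bilevel Optimization with Few Empty Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The bisection method of Wang, Shi and Jiang (2024) solves convex simple bilevel problems using a proximal oracle restricted to sublevel sets of the upper-level objective $f=f_1+f_2$. Classical lower bounds do not cover this oracle. We show that the best upper-level rate is governed by the number $k$ of calls that may find the restricted sublevel set empty. Suppose that $f_1$ is $L_f$-smooth, $f_2$ is $M$-Lipschitz, and a known ball of radius $R$ contains a minimizer of $f$ and a bilevel solution. For fixed $k$ and unrestricted dimension, the worst-case cost of an $(\epsilon_f,\epsilon_g)$-optimal solution is

$$\Theta\Big((L_fR^2/\epsilon_f)^{1/(k+2)}+(MR/\epsilon_f)^{1/(k+1)}\Big)$$

operations, plus the accelerated lower-level cost, which we determine up to a logarithmic factor. We also find the tight dependence on growing $k$. The upper bound is deterministic, and the lower bound holds for randomized algorithms. In particular, on this class one empty call is necessary and sufficient for the rate $\epsilon_f^{-1/2}$.

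## 1 INTRODUCTION

We study the simple bilevel problem

$$({\rm P})\qquad \min_{x\in\mathbb R^n} f(x):=f_1(x)+f_2(x)\quad\text{s.t.}\quad x\in\operatorname*{arg\,min}_{z\in\mathbb R^n} g(z):=g_1(z)+g_2(z).$$

All four functions are convex. The gradients of $f_1$ and $g_1$ are Lipschitz with constants $L_f$ and $L_g$, and the proximal mappings of $f_2$ and $g_2$ are available. Write $p^*$ for the optimal value of (P), and $f^*$, $g^*$ for the unconstrained minima of $f$, $g$. A point $\hat x$ is *$(\epsilon_f,\epsilon_g)$-optimal* if

$$f(\hat x)\le p^*+\epsilon_f\quad\text{and}\quad g(\hat x)\le g^*+\epsilon_g.$$

Wang, Shi and Jiang (2024) reach such a point in $\tilde O(\max\{\sqrt{L_f/\epsilon_f},\sqrt{L_g/\epsilon_g}\})$ operations. Their method, Bisec-BiO, bisects on a level $c$ and minimizes $g$ over

$$X_c:=\{x\in\operatorname{dom}g_2: f(x)\le c\}.$$

One of its unit operations is the proximal mapping of the function $h_c$ that equals $g_2$ on $X_c$ and $+\infty$ elsewhere. We name this operation a *level call*.

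They describe the bound as near-optimal because it matches single-level lower bounds. Those lower bounds do not allow level calls, and the difference matters: two level calls minimize a strictly convex quadratic to any accuracy (Example 1). Their Remark 3 even notes that the dependence on $L_f$ disappears if one can test which sublevel sets are empty.

Such a test is a different resource from a proximal step. When $X_c$ is empty, $h_c\equiv+\infty$ has no proximal mapping, and the oracle has to certify infeasibility instead. We then speak of an *empty call*. Bisec-BiO makes no empty call when $g_2$ is finite everywhere. Otherwise it may make one in every iteration (Example 2). To find out how far its upper-level term can be improved, we count these calls.

### 1.1 Our Approach

Our algorithm first obtains a nonempty level that is not far above $p^*$ by an accelerated method. It then lowers this level by $k$ successively finer scans, each ending at its first empty call. After that, bisection can proceed on nonempty levels only.

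The main work is to show that nothing better is possible, although the scans discard the points that level calls return. We hide the optimal value at the bottom of a random staircase with several stages. A nonempty call exposes the staircase only down to the requested level, and each stage forces a prescribed number of empty calls. We then realize the staircase both as a smooth function and as a Lipschitz function whose proximal mapping exposes at most two new steps.

Our contributions are as follows. The first three use Assumption 1, and all lower bounds are for high dimension.

- We determine the upper-level cost up to absolute constants, uniformly in $k$ (Corollary 1).
- For smooth $f$ and $k=0$, the term $\sqrt{L_f/\epsilon_f}$ of Bisec-BiO is optimal even with its own oracle. A single empty call reduces the exponent to $1/3$.
- For Lipschitz $f_2$ and a constrained lower level, every algorithm with $k=0$ needs $\Omega(MR/\epsilon_f)$ operations. The rate of Bisec-BiO on composite problems therefore requires infeasibility certificates, and one suffices.
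- If $f_2$ has no Lipschitz bound but the initial gap is bounded, the exponent becomes $1/k$. For $k=0$ there is no finite dimension-free bound (Corollary 2).

**Table 1.** Optimal order of the upper-level cost as $\epsilon_f\to0$, with $k$ and the other parameters fixed.

| Empty calls | $f$ smooth | $f_2$ Lipschitz | $f_2$ arbitrary, initial gap bounded |
|---|---|---|---|
| $0$ | $\epsilon_f^{-1/2}$ | $\epsilon_f^{-1}$ | unbounded |
| $1$ | $\epsilon_f^{-1/3}$ | $\epsilon_f^{-1/2}$ | $\epsilon_f^{-1}$ |
| $k\ge1$ | $\epsilon_f^{-1/(k+2)}$ | $\epsilon_f^{-1/(k+1)}$ | $\epsilon_f^{-1/k}$ |
| unlimited | $\log(1/\epsilon_f)$ | $\log(1/\epsilon_f)$ | $\log(1/\epsilon_f)$ |

### 1.2 Related Work

One group of methods searches over levels. Aravkin et al. (2019) and Deng, Lan and Lin (2024) treat constrained problems this way, and Doron and Shtern (2023) treat (P) by expanding sublevel sets. Zhang et al. (2024) obtain near-optimal rates for smooth and for Lipschitz bilevel problems without level calls. Their lower bounds concern zero-respecting first-order methods. They also remark that a sublevel-set oracle solves single-level problems in $O(\log(1/\epsilon))$ calls. Our results show that this count is optimal and that the speedup relies on empty calls. Jiang et al. (2024) replace level calls by proximal mappings of weighted sums of $f_2$ and $g_2$, an operation outside our model. We know of no earlier lower bound for level calls.

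A second group of works supplies techniques that we reuse. Maxima of affine functions with staggered offsets go back to Nemirovski (1994), and Guzmán and Nemirovski (2015) smooth them by infimal convolution. Random hidden directions and a norm term that neutralizes distant queries appear in Diakonikolas and Guzmán (2020). Woodworth and Srebro (2016) prove $\Omega(1/\epsilon)$ bounds by splitting a chain between separate proximal oracles. Carmon et al. (2020) treat minimization over small balls. Searching $Q$ positions with at most $k$ overshoots, at cost $O(kQ^{1/k})$, is the classical egg-dropping problem (Boardman, 2004). What is new here is the construction of convex instances on which the first-order rate and the egg-dropping rate multiply.

## 2 PRELIMINARIES

Let $\operatorname{prox}_h(y)=\arg\min_x\{h(x)+\frac12\|x-y\|^2\}$. Suppose that $\varphi_1$ is convex with $L$-Lipschitz gradient and that $\varphi_2$ is proper, closed and convex. We write ${\rm APG}(\varphi_1,\varphi_2,L,N)$ for the $N$-th iterate of FISTA (Beck and Teboulle, 2009) on $\varphi=\varphi_1+\varphi_2$, started at $0$ with step $1/L$. This point $x$ satisfies

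$$\varphi(x)\le\varphi(z)+2L\|z\|^2/N^2\qquad\text{for every }z.\tag{1}$$

Appendix A recalls why $z$ need not be a minimizer.

### 2.1 Assumptions

**Assumption 1.** The numbers $L_f,M\ge0$ and $L_g,R>0$ are known.

1. The functions $f_1,g_1:\mathbb R^n\to\mathbb R$ are convex, with $L_f$- and $L_g$-Lipschitz gradients.
2. The function $f_2:\mathbb R^n\to\mathbb R$ is convex and $M$-Lipschitz.
3. The function $g_2$ is proper, closed and convex.
4. Problem (P) has a solution $x^*$ with $\|x^*\|\le R$, and $f$ has a minimizer of norm at most $R$.

**Definition 1.** An *operation* is one of the following, where the algorithm chooses the point, the step $\lambda>0$ and the level $c$:

- a value of $f_1$, $f_2$, $g_1$ or $g_2$, or a gradient of $f_1$ or $g_1$;
- an evaluation of $\operatorname{prox}_{\lambda f_2}$ or $\operatorname{prox}_{\lambda g_2}$;
- a level call, which evaluates $\operatorname{prox}_{\lambda h_c}$ if $X_c\ne\emptyset$ and returns EMPTY otherwise.

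A run is *$(T,k)$-successful* if it outputs an $(\epsilon_f,\epsilon_g)$-optimal point after at most $T$ operations, at most $k$ of which return EMPTY. Let $\mathcal T_k$ be the least $T\ge1$ for which some algorithm is $(T,k)$-successful with probability at least $1/2$ on every instance, in every dimension.

**Remark 1.** Algorithms may be randomized and may query anywhere. We impose no linear-span or zero-respecting condition.

Set

$$\kappa_2=\frac{L_fR^2}{\epsilon_f},\qquad\kappa_1=\frac{MR}{\epsilon_f},\qquad\kappa=\max\{\kappa_1,\kappa_2\},\qquad\kappa_g=\frac{L_gR^2}{\epsilon_g}.$$

We assume $\kappa\ge2$ and $\kappa_g\ge1$. The upper-level cost will be

$$\Phi_k:=\min_{j\in\{0,\dots,k\}}\,(j+1)\Big(\kappa_2^{1/(j+2)}+\kappa_1^{1/(j+1)}\Big).\tag{2}$$

For fixed $k$ this has the order stated in the abstract. For $k\ge\ln\kappa$ it is $\Theta(\log\kappa)$.

## 3 MAIN ALGORITHM AND CONVERGENCE ANALYSIS

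### 3.1 Bisection with Few Empty Calls

Once a nonempty level $l\le p^*+\epsilon_f$ is known, bisection never has to go below it. Steps 1–3 of Algorithm 1 find such a level. Steps 4–6 are essentially Bisec-BiO.

Step 2 uses smoothing in the manner of Nesterov (2005). Let $\tilde f_2$ be the Moreau envelope of $f_2$ with parameter $R/(MN)$, or $f_2$ itself if $M=0$. Its gradient is $(MN/R)$-Lipschitz and costs one proximal evaluation. Moreover,

$$f_2-MR/(2N)\le\tilde f_2\le f_2.\tag{3}$$

For a nonempty level $c$, write $x_c={\rm APG}(g_1,h_c,L_g,\lceil2\sqrt{\kappa_g}\rceil)$.

**Algorithm 1**

1. Let $j$ attain the minimum in (2). Set $N=\lceil\max\{(10\kappa_2)^{1/(j+2)},(10\kappa_1)^{1/(j+1)}\}\rceil$, $\bar L=L_f+MN/R$ and $\tau=\bar L/L_g$.
2. Compute $\bar x={\rm APG}(f_1+\tilde f_2+\tau g_1,\ \tau g_2,\ 2\bar L,\ N)$ and set $l=f(\bar x)$.
3. For $i=j-1,\dots,0$, repeat the following at most $N-1$ times. Make a level call at $c=l-N^i\epsilon_f$. If it returns EMPTY, go to the next $i$. Otherwise set $l=c$.
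4. Set $u=l+2L_fR^2+4MR$ and $\tilde g=g(x_u)$. Call a level $c$ *accepted* if $g(x_c)\le\tilde g+\epsilon_g/2$.
5. If $l$ is accepted, return $x_l$.
6. While $u-l>\epsilon_f$, test $c=(l+u)/2$, and set $u=c$ if it is accepted and $l=c$ otherwise. Finally, return $x_u$.

### 3.2 Convergence Analysis under Assumption 1

**Theorem 1.** Under Assumption 1, Algorithm 1 returns an $(\epsilon_f,\epsilon_g)$-optimal point after

$$O\big(\Phi_k+\sqrt{\kappa_g}\,\log\kappa\big)$$

operations, at most $k$ of which are empty calls. The implied constant is absolute.

## 4 LOWER BOUNDS

### 4.1 Lower Bounds under Assumption 1

Our main result shows that both terms of (2) are needed. We fix $C=2^{33}$ and make no attempt to optimize it.

**Theorem 2.** Let $T\ge1$ and $0\le k\le T$ be integers, let $r\in\{1,2\}$, and suppose that

$$\kappa_r\ge\Big(\frac{CT}{k+1}\Big)^{k+r}.$$

For every randomized algorithm there is an instance satisfying Assumption 1, of dimension polynomial in $\kappa_r$, on which it is $(T,k)$-successful with probability at most $1/5$.

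For $r=2$ the instance has $f_2=g_1=g_2=0$. For $r=1$ it has $f_1=g_1=0$, and $g_2$ is the indicator of a known compact convex set.

**Corollary 1.** Under Assumption 1, for every $k\ge0$ and with absolute constants,

$$\mathcal T_k=\Omega\big(\Phi_k+\sqrt{\kappa_g}\big)\qquad\text{and}\qquad\mathcal T_k=O\big(\Phi_k+\sqrt{\kappa_g}\log\kappa\big).$$

In particular, $\mathcal T_k=\Theta(\Phi_k)$ when $\kappa_g=O(1)$.

The case $r=1$, $k=0$ does not contradict Theorem 1 of Wang et al. (2024). It shows that their assumption on $h_c$ must be read as including an emptiness test.

With unlimited empty calls, $\Omega(\log\kappa_1)$ operations are still needed when $f_1=g_1=0$. The logarithm therefore cannot simply be deleted from their operation count. This does not settle whether it has to multiply $\sqrt{\kappa_g}$.

**Remark 2.** Theorem 2 also holds for a much stronger level call. The algorithm may submit any continuous function, convex or not, and receive its lexicographically smallest minimizer over $X_c$. These sets are compact in our instances.

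**Remark 3.** If the smallest nonempty level is known, Steps 1–3 are unnecessary. This is the case when $f$ is a norm and $0\in\operatorname{dom}g_2$. The lower bounds concern the general class.

### 4.2 Bounds without Lipschitz Continuity

Wang et al. (2024) allow any proper closed convex $f_2$. For this case we use a bound on the initial gap.

**Assumption 2.** Items 1, 3 and 4 of Assumption 1 hold, $f_2$ is proper, closed and convex, and $0\in\operatorname{dom}g_2$. A number $\Delta\ge|f(0)-p^*|$ is known, and $\kappa_0:=\Delta/\epsilon_f\ge2$.

**Corollary 2.** Define $\mathcal T_k$ over the instances satisfying Assumption 2. If $\kappa_0\ge2^{11}$, then $\mathcal T_0=\infty$. For $k\ge1$, let $\Phi_k^0=\min_{j\in\{1,\dots,k\}}j\kappa_0^{1/j}$. Then

$$\mathcal T_k=\Omega\big(\Phi^0_k+\sqrt{\kappa_g}\big)\qquad\text{and}\qquad\mathcal T_k=O\big(\Phi^0_k+\sqrt{\kappa_g}\log\kappa_0\big).$$

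## 5 CONCLUSION

In the worst case, calls at nonempty levels do not improve the upper-level rate of ordinary first-order and proximal methods. For fixed $k$, each permitted empty call gains exactly one more power of the operation budget. This accounts for the whole range between the square-root term of Bisec-BiO and the logarithmic cost of unrestricted bisection. We leave open the corresponding trade-off for strongly convex $f$ and in low dimension.

## A FISTA WITH AN ARBITRARY COMPARISON POINT

Put $x_0=y_1=0$ and $t_0=0$, and define $t_i\ge1$ by $t_i^2-t_i=t_{i-1}^2$. FISTA computes

$$x_i=\operatorname{prox}_{\varphi_2/L}\big(y_i-\nabla\varphi_1(y_i)/L\big),\qquad y_{i+1}=x_i+\frac{t_i-1}{t_{i+1}}(x_i-x_{i-1}).$$

Lemma 2.3 of Beck and Teboulle (2009) gives, for every $w$,

$$\varphi(x_i)\le\varphi(w)+\tfrac L2\big(\|w-y_i\|^2-\|w-x_i\|^2\big).$$

Take $w=(1-1/t_i)x_{i-1}+z/t_i$ with $z\in\operatorname{dom}\varphi$, use convexity, and multiply by $t_i^2$. This shows that

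$$t_i^2\big(\varphi(x_i)-\varphi(z)\big)+\tfrac L2\|t_ix_i-(t_i-1)x_{i-1}-z\|^2$$

is nonincreasing in $i\ge1$ and is at most $\frac L2\|z\|^2$ for $i=1$. Since $t_N\ge N/2$, inequality (1) follows.

## B MOTIVATING EXAMPLES

**Example 1 (Quadratics are easy).** Let $g=0$ and let $f$ be a strictly convex quadratic. For $c=f(0)$, the set $X_c$ is an ellipsoid centered at the minimizer. Fix a unit vector $e$. As $\rho\to\infty$, the projections of $\rho e$ and $-\rho e$ onto $X_c$ tend to opposite points of this ellipsoid. Their midpoint tends to the minimizer.

**Example 2 (Empty calls in Bisec-BiO).** Bisec-BiO starts from $l=f(\tilde x_f)-\epsilon_f/2$, where $\tilde x_f$ nearly minimizes $f$, and it bisects only while $u-l>\epsilon_f$. Every midpoint therefore exceeds $f(\tilde x_f)$, so no call is empty if $\operatorname{dom}g_2=\mathbb R^n$.

Now let $f(x)=|x|$, let $g$ be the indicator of $[1,2]$, and start at $0$. The initial interval is $[-\epsilon_f/2,1]$, and every midpoint is an empty level.

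## C PROOF OF THE MAIN THEOREMS

### C.1 Proof of Theorem 1

Apply (1) to Step 2 with $z=x^*$. Using (3) and $g(\bar x)\ge g^*$, we obtain

$$f(\bar x)-p^*\le\frac{4\bar LR^2}{N^2}+\frac{MR}{2N}\le5\epsilon_f\Big(\frac{\kappa_2}{N^2}+\frac{\kappa_1}{N}\Big)\le N^j\epsilon_f.$$

The level $f(\bar x)$ is nonempty because $\bar x\in\operatorname{dom}g_2$.

Suppose that round $i$ of Step 3 starts with a nonempty level $l\le p^*+N^{i+1}\epsilon_f$. If it ends with EMPTY, then $l-N^i\epsilon_f<p^*$. Otherwise it lowers $l$ by $(N-1)N^i\epsilon_f$. In both cases it ends with a nonempty level $l\le p^*+N^i\epsilon_f$.

Thus Step 3 ends with a nonempty level $l\le p^*+\epsilon_f$. So far we have used $O((j+1)N)=O(\Phi_k)$ operations, including at most $j$ empty calls. All later levels are at least $l$ and hence nonempty.

At a minimizer of $f$ we have $\|\nabla f_1\|\le M$, and one such minimizer is within $2R$ of $x^*$. Hence $p^*\le f^*+2L_fR^2+4MR$. Since $l\ge f^*$, Step 4 has $u\ge p^*$.

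For $c\ge p^*$, inequality (1) with $z=x^*$ gives $g(x_c)\le g^*+\epsilon_g/2$. It follows that $\tilde g\in[g^*,g^*+\epsilon_g/2]$. Every rejected level is therefore below $p^*$, and every accepted level has $g(x_c)\le g^*+\epsilon_g$.

The returned point belongs to an accepted level that is at most $p^*+\epsilon_f$, so it is $(\epsilon_f,\epsilon_g)$-optimal. Steps 4–6 run APG $O(\log\kappa)$ times, each at cost $O(\sqrt{\kappa_g})$. ∎

### C.2 Proof of Theorem 2

We work with $R=1$ and rescale at the end.

#### C.2.1 The random staircase

Let $B$ be the power of two with $2^{10}T\le B<2^{11}T$, and let $H=T/(k+1)$.

For $k\ge1$, write $k$ as a sum of a nondecreasing sequence of powers of two. We require that the largest term $2^q$ occurs at most three times and that each smaller power of two occurs two or three times. Such a sequence exists by induction. For $k\le3$, use $k$ ones. For $k\ge4$, use $e\in\{2,3\}$ ones, where $e\equiv k\pmod 2$, followed by the sequence for $(k-e)/2$ with every term doubled. For $k=0$, use the empty sequence.

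Call the terms $m_1,\dots,m_{S-1}$ and append $m_S=1$, so that $\sum_sm_s=k+1$. Define

$$N_s=(B/m_s)^{m_s},\qquad\sigma_1^2=2^{-9}B^{-3},\qquad\sigma_{s+1}^2=\frac{\sigma_s^2}{4N_{s+1}},\qquad\varepsilon=8T\sigma_S^2,$$

with all $\sigma_s>0$. Each $N_s$ is an integer, and $N_s\ge B=N_1=N_S$.

Draw independent *lengths* $n_s$, each uniform on $\{1,\dots,N_s\}$. Put $J_0=0$, $J_s=n_1+\dots+n_s$ and $J=J_S$. *Stage* $s$ consists of the *steps* $i$ with $J_{s-1}<i\le J_s$, and these have slope $\gamma_i=\sigma_s$. The slopes are nonincreasing in $i$. Define

$$a_1=b_1=0,\qquad b_{i+1}=b_i-4\gamma_i,\qquad a_{i+1}=a_i-4\gamma_i^2\qquad(1\le i\le J).$$

The optimal value of both hard instances will be $a_{J+1}$.

**Lemma 1.** For every choice of the lengths,

$$\sum_{i\le J}(b_i-b_{J+1})^2\le\tfrac16,\qquad\sum_{i\le J}\gamma_i^2\le2^{-8}B^{-2},\tag{4}$$

$$a_{J+1}\ge a_{J_s+1}-4\sigma_s^2\qquad(1\le s\le S).\tag{5}$$

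Moreover,

$$1/\varepsilon\le2^{17}B^2(2^{22}H)^k.\tag{6}$$

*Proof.* We have $\sum_{p>s}N_p\sigma_p^2=\frac14\sum_{s\le p<S}\sigma_p^2\le\sigma_s^2$. This gives (5), and also $\sum_i\gamma_i^2\le2B\sigma_1^2=2^{-8}B^{-2}$.

Call a transition $s\to s+1$ *doubling* if $m_{s+1}=2m_s$. At a doubling transition $N_{s+1}\le N_s^2$, and at any other $N_{s+1}\le N_s$. In both cases

$$N_{s+1}\sigma_{s+1}=\tfrac12\sqrt{N_{s+1}}\,\sigma_s\le\tfrac12N_s\sigma_s.$$

Hence $b_i-b_{J+1}\le8N_s\sigma_s$ for $i$ in stage $s$. The first sum in (4) is therefore at most $64\sum_sW_s$, where $W_s=N_s^3\sigma_s^2$.

The ratio $W_{s+1}/W_s=N_{s+1}^2/(4N_s^3)$ is at most $N_s/4$ at a doubling transition and at most $1/(4N_s)$ at any other. Each doubling transition is immediately preceded by a non-doubling one with $N_{s-1}=N_s$. Thus $W_s\le4^{1-s}W_1$, and $64\sum_sW_s\le64\cdot\frac43\cdot2^{-9}=\frac16$.

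For $k\ge1$ we have $k+1\le6\cdot2^q$ and

$$\sum_{s<S}m_s\log_2(2^q/m_s)\le3\cdot2^q\sum_{i\ge1}i2^{-i}\le6k.$$

Therefore $\prod_{s<S}N_s\le(384B/(k+1))^k$. Since $S-1\le k$, we get $\prod_{s<S}(4N_s)\le(2^{22}H)^k$, which also holds for $k=0$. Finally, $N_1=N_S$ gives $\sigma_S^2=2^{-9}B^{-3}/\prod_{s<S}(4N_s)$. Together with $T>2^{-11}B$, this proves (6). ∎

#### C.2.2 A search game

A player tries to reach the bottom of the staircase. The state consists of a stage $s$ and a number $t\in[J_{s-1},J_s]$ of exposed steps, initially $s=1$ and $t=0$. The player knows the state and $n_1,\dots,n_{s-1}$.

A *move* is a level $c\in\mathbb R\cup\{+\infty\}$. Let $j$ be the least integer such that

$$j\ge t-J_{s-1}+2\qquad\text{and}\qquad a_{J_{s-1}+1}-4(j-1)\sigma_s^2\le c.$$

The player can compute $j$, and is told which of three outcomes occurs.

- **Advance**, if $j\le n_s$. Set $t=J_{s-1}+j$. The move ends.
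- **Miss**, if $j\ge n_s+3$. The move ends.
- **Hit**, if $j\in\{n_s+1,n_s+2\}$. If $s=S$, the player wins. Otherwise reveal $n_s$, set $t=J_s$, and process the same move in stage $s+1$.

We need three properties of these rules.

**(G1)** A move that ends in an advance increases $t$ by at least two. Afterwards $t\le J$ and $a_t\le c$.

**(G2)** The move $+\infty$ never misses, because $t-J_{s-1}+2\le n_s+2$.

**(G3)** A miss implies $c<a_{J+1}$. Indeed, the integer $n_s+2$ satisfies the first condition on $j$, so it violates the second. Thus $c<a_{J_s+1}-4\sigma_s^2$, and (5) applies.

**Lemma 2.** A player whose randomness is independent of the lengths wins within $3T$ moves and with at most $k$ misses with probability at most $1/10$.

*Proof.* Fix the player's randomness. Since $\sum_sm_s=k+1$, such a win requires a stage $s$ whose hit follows at most $m_s-1$ misses in that stage.

Fix $s$ and $n_1,\dots,n_{s-1}$. This determines the play until stage $s$ is entered. Consider the set of times of the misses and of the hit in stage $s$. The hit is its largest element, and all other outcomes in this stage are advances. The set therefore determines the play up to the hit, including the last value of $j$. This leaves two possibilities for $n_s$.

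There are at most $(3eT/m_s)^{m_s}$ subsets of $\{1,\dots,3T\}$ of size at most $m_s$, where $e$ is Euler's number. The probability for stage $s$ is thus at most

$$2(3eT/B)^{m_s}\le2\cdot125^{-m_s}.$$

Each value of $m_s$ occurs at most four times. The total is at most $8\sum_{m\ge1}125^{-m}<1/10$. ∎

#### C.2.3 Hidden coordinates

Let $\theta=\sigma_S/2$, $d=\lceil40T/\theta^2\rceil$ and $D=d\sum_sN_s$. Split the coordinates of $\mathbb R^D$ into blocks of size $d$, one for each pair $(s,j)$ with $1\le j\le N_s$.

In each block choose a uniformly random coordinate vector, independently of everything else. For the step $i=J_{s-1}+j$ of stage $s$, let $v_i$ be the vector chosen in block $(s,j)$. By (4), the point

$$x^\circ=-\sum_{i\le J}(b_i-b_{J+1})v_i$$

satisfies $\|x^\circ\|^2\le1/6$.

Call $w\in\mathbb R^D$ *$t$-blind* if $|\langle v_i,w\rangle|\le\theta\|w\|$ for all $t<i\le J$. A pair of vectors is $t$-blind if both members are. Condition on the lengths and on $v_1,\dots,v_t$. Markov's inequality, summed over the disjoint blocks, gives for every fixed $w$

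$$\Pr[w\text{ is not }t\text{-blind}]\le\frac1{d\theta^2}\le\frac1{40T}.\tag{7}$$

For each hard instance we construct convex coercive functions $f^t\le f$, $1\le t\le J$, where $f^t$ depends only on the first $t$ steps. They will have the following properties.

**(L1)** The minimum of $f$ over $\operatorname{dom}g_2$ is attained and equals $p^*=a_{J+1}$.

**(L2)** If $1\le t\le J$ and $x\in\operatorname{dom}g_2$ is $t$-blind, then $f(x)\le\max\{f^t(x),a_t\}$.

**(L3)** If $0\le t\le J-2$ and $x$ is $t$-blind, then $f(x)=f^{t+2}(x)$. If also $x\in\operatorname{dom}g_2$, then $f(x)>a_{t+2}$.

#### C.2.4 The smooth instance

For $1\le t\le J$, define on $\mathbb R^D$ and on $\mathbb R$, respectively,

$$\Psi_t(z)=\max\Big\{2(\|z\|-1),\ \max_{i\le t}\big(b_i+\langle v_i,z\rangle\big)\Big\},\qquad\phi_t(\rho)=\max_{i\le t}\big(a_i+\gamma_i(\rho-b_i)\big).$$

Let $\phi=\max\{\phi_J,a_{J+1}\}$. This convex nondecreasing function interpolates the points $(b_i,a_i)$ and has slope $\gamma_i$ on $[b_{i+1},b_i]$. The function $\phi_t$ equals $\phi$ on $[b_{t+1},\infty)$ and has slope $\gamma_t$ on $(-\infty,b_t]$.

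Put $F=\phi\circ\Psi_J$ and $F_t=\phi_t\circ\Psi_t\le F$. The instance is

$$f(x)=f_1(x)=\min_z\big\{F(z)+\tfrac12\|z-x\|^2\big\},\qquad f_2=g_1=g_2=0.$$

Define $f^t$ in the same way from $F_t$. These Moreau envelopes are convex with $1$-Lipschitz gradients.

The composition with $\phi$ flattens all earlier pieces whenever a new stage begins. Without it, a projection could use a steep early piece to see far below the requested level.

**Lemma 3.** This instance satisfies Assumption 1 with $L_f=R=1$, as well as (L1)–(L3). In (L3) we also have $\nabla f(x)=\nabla f^{t+2}(x)$.

*Proof.* We have $2(\|x^\circ\|-1)\le-\|x^\circ\|\le b_{J+1}$, so $\Psi_J(x^\circ)=b_{J+1}$. Hence $x^\circ$ minimizes $F$, and therefore $f$, with value $a_{J+1}$. This proves Assumption 1 and (L1).

For (L2), let $z=\operatorname{prox}_{F_t}(x)$. Whenever $F(z)=F_t(z)$ we have $f(x)\le f^t(x)$, as required. Since $F_t$ is $2\gamma_1$-Lipschitz, $\|z-x\|\le1$.

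If $\|x\|\ge3$, then $\|z\|\ge2$ and the norm term attains the maximum in $\Psi_J(z)$. Thus $F(z)=F_t(z)>0$, and $f(x)=f^t(x)>0$.

Now let $\|x\|<3$. For $i>t$, reflection of the coordinate $v_i$ preserves $F_t$ and so commutes with its proximal mapping. Nonexpansiveness of that mapping gives

$$|\langle v_i,z\rangle|\le|\langle v_i,x\rangle|\le3\theta\le2\gamma_t.$$

At $z$, every affine piece of $\Psi_J$ with $i>t$ is therefore at most $\beta:=b_{t+1}+2\gamma_t=b_t-2\gamma_t$. There are two cases.

- If $\Psi_t(z)\ge\beta$, then $\Psi_J(z)=\Psi_t(z)\ge b_{t+1}$, so $F(z)=F_t(z)$.
- If $\Psi_t(z)<\beta$, then $F(z)\le\phi(\beta)=a_t-2\gamma_t^2$. Near $z$ the function $F_t$ is $2\gamma_t$-Lipschitz, so $\|x-z\|\le2\gamma_t$. Hence $f(x)\le F(z)+2\gamma_t^2\le a_t$.

This proves (L2).

For (L3), we first show that $f^{t+2}(x)>a_{t+2}$. If $\|x\|\ge3$, this holds because $f^{t+2}(x)>0$. Otherwise put $\gamma=\gamma_{t+1}$. The affine minorant $F_{t+2}(z)\ge a_{t+1}+\gamma\langle v_{t+1},z\rangle$ gives

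$$f^{t+2}(x)\ge a_{t+1}-3\theta\gamma-\gamma^2/2>a_{t+1}-4\gamma^2=a_{t+2}.$$

Property (L2) at index $t+2$ now gives $f(x)=f^{t+2}(x)$. The nonnegative differentiable function $f-f^{t+2}$ vanishes at $x$, so its gradient vanishes there too. ∎

#### C.2.5 The Lipschitz instance

Here $x=(\xi,\eta)\in\mathbb R^D\times\mathbb R^D$. Put $Q_i=\sum_{j\le i}\gamma_jv_j$ for $0\le i\le J$, and $Q_{J+1}=Q_J$. For $1\le i,t\le J+1$, define

$$\ell_i(x)=a_i+\langle Q_i,\xi\rangle-\langle Q_{i-1},\eta\rangle,\qquad f^t(x)=\max\Big\{\frac{\|x\|-1}{B},\ \max_{i\le t}\ell_i(x)\Big\}.$$

Let $f=f_2=f^{J+1}$ and $f_1=g_1=0$. Let $g_2$ be the indicator of $\{x:\xi=\eta,\ \|x\|\le1\}$.

On $\operatorname{dom}g_2$ the partial sums cancel:

$$\ell_i(x)=a_i+\gamma_i\langle v_i,\xi\rangle\quad(i\le J),\qquad\ell_{J+1}(x)=a_{J+1}.\tag{8}$$

Off this set, they ensure that a proximal step against one piece also lowers the later pieces, however large the step is.

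**Lemma 4.** This instance satisfies Assumption 1 with $M=1/B$ and $R=1$, as well as (L1)–(L3) and the following property.

**(L4)** Let $0\le t\le J-2$ and $x=(\xi,\eta)=\operatorname{prox}_{\lambda f^{t+2}}(\xi^0,\eta^0)$. Let $\Pi$ set the coordinates $v_1,\dots,v_{t+1}$ to zero. If $\Pi\eta^0$ is $(t+1)$-blind and $\xi$ is $(t+2)$-blind, then $x=\operatorname{prox}_{\lambda f}(\xi^0,\eta^0)$.

*Proof.* By (4), $\|\nabla\ell_i\|\le1/(2B)$. Hence $f$ is $(1/B)$-Lipschitz, and $f(x)=f^t(x)$ for all $t$ when $\|x\|\ge2$. Since $f(0)=0$ and $f>0$ outside the unit ball, $f$ has a minimizer in that ball.

By (8), $f\ge a_{J+1}$ on $\operatorname{dom}g_2$. The point $(x^\circ,x^\circ)$ has norm at most $2/3$. Because the slopes are nonincreasing, at this point

$$\ell_i=a_i-\gamma_i(b_i-b_{J+1})\le a_{J+1}\qquad(i\le J).$$

The norm term there is at most $-1/(3B)\le-4\sum_i\gamma_i^2=a_{J+1}$. This proves Assumption 1 and (L1).

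Let $x\in\operatorname{dom}g_2$ be $t$-blind. For $i>t\ge1$, equation (8) gives $\ell_i(x)\le a_{t+1}+\theta\gamma_t\le a_t$, which proves (L2). For $0\le t\le J-2$ it gives $f(x)\ge a_{t+1}-\theta\gamma_{t+1}>a_{t+2}$, the second part of (L3).

Next we claim that

$$\xi\text{ is }(t+2)\text{-blind and }\eta\text{ is }(t+1)\text{-blind}\quad\Longrightarrow\quad f(x)=f^{t+2}(x).\tag{9}$$

We may assume $\|x\|<2$. For $t+2\le i\le J$,

$$\ell_{i+1}(x)-\ell_i(x)=-4\gamma_i^2+\langle Q_{i+1}-Q_i,\xi\rangle-\gamma_i\langle v_i,\eta\rangle\le-4\gamma_i^2+4\theta\gamma_i\le0.$$

No later piece exceeds $\ell_{t+2}(x)$. This proves (9) and completes (L3).

For (L4), note that the norm term is inactive at $0$, and that elsewhere its gradient is a positive multiple of $x$. The $\eta$-gradients of $\ell_1,\dots,\ell_{t+2}$ lie in the span of $v_1,\dots,v_{t+1}$. The optimality condition for $x$ therefore gives $\Pi\eta^0=(1+\alpha)\Pi\eta$ for some $\alpha\ge0$.

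Thus $\Pi\eta$ is $(t+1)$-blind, and so is $\eta$. By (9), $f(x)=f^{t+2}(x)$. Since $f\ge f^{t+2}$ everywhere, $x$ also solves the proximal problem for $f$. ∎

#### C.2.6 From an algorithm to a player

Fix either instance and an algorithm. The player runs the algorithm for at most $T$ operations and stops as soon as the game is won. Let $t$ and $t'$ be the numbers of exposed steps before and after a move.

- For an operation other than a level call, the player moves $+\infty$. After an advance, the player answers with $f^{t+2}$ in place of $f$.
- For a level call at $c$, the player moves $c$. After a miss, the answer is EMPTY. After an advance, it is the projection onto $X_c^{t'}=\{x\in\operatorname{dom}g_2:f^{t'}(x)\le c\}$.

The last set contains $X_c$, which is nonempty by (G1) and (L1). When the algorithm outputs $\hat x$, the player makes $T+1$ further moves $+\infty$.

This is a legitimate player with at most $3T$ moves. Its randomness consists of the algorithm's coins and the vectors chosen in the blocks. By (G1), every answer uses exposed steps only.

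*The simulated answers are usually correct.* Along the simulated run, consider these tests:

- a point at which a value or gradient is requested is $t$-blind;
- the point returned by a level call is $t'$-blind;
- for a proximal call to $f_2$ in the Lipschitz instance, the two hypotheses of (L4) hold;
- the output is $t$-blind.

There are at most $2(T+1)\le4T$ tests on vectors of $\mathbb R^D$. Condition on the lengths and the algorithm's coins, and expose $v_1,v_2,\dots$ in order. Each test asks whether a vector $w$ is $i$-blind, where $i$ is a stopping time and $w$ is determined by $v_1,\dots,v_i$. By (7), some test fails with probability at most $1/10$.

Suppose that no test fails. Values, gradients and proximal points are then correct by Lemmas 3 and 4. The answer EMPTY is correct by (G3) and (L1).

A point $x$ returned by a level call satisfies $f(x)\le\max\{c,a_{t'}\}=c$, by (L2) and (G1). So the projection onto $X_c^{t'}\supseteq X_c$ lies in $X_c$, and it is also the projection onto $X_c$. This is the correct answer because $g_2$ is an indicator or zero. The same argument applies to the minimizers in Remark 2.

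By induction, the simulated run coincides with the true run until the player wins or the algorithm stops.

*A successful run wins the game.* Suppose in addition that the true run is $(T,k)$-successful with $\epsilon_f\le\varepsilon$. Every miss is an empty call, so there are at most $k$ misses.

Assume that the player has not won when $\hat x$ is output. We claim that $J-t\le2T$. This is clear if $t\ge J-1$. Otherwise $\hat x\in\operatorname{dom}g_2$, and (L3) gives

$$a_{t+2}<f(\hat x)\le a_{J+1}+8T\sigma_S^2.$$

Each step lowers $a_i$ by at least $4\sigma_S^2$, so $J-t-1<2T$, proving the claim.

By (G1), the last $T+1$ moves cannot all end in advances. By (G2), none of them misses. Hence the player wins.

Lemma 2 now bounds the probability of a successful run by $1/10+1/10$. This probability is an average over finitely many instances, so it is at most $1/5$ for one of them.

#### C.2.7 Scaling

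Since $B\le2^{11}(k+1)H\le2^{11+k}H$, inequality (6) gives

$$\frac1\varepsilon\le2^{39+24k}H^{k+2}\le(CH)^{k+2},\qquad\frac1{B\varepsilon}\le2^{28+23k}H^{k+1}\le(CH)^{k+1}.$$

For $r=2$, use $L_fR^2f(x/R)$ with the smooth instance. For $r=1$, use $BMRf(x/R)$ and $g_2(x/R)$ with the Lipschitz instance. The hypothesis on $\kappa_r$ makes the rescaled tolerance at most $\varepsilon$.

Finally, $N_s\le W_s/\sigma_S^2$ and $T\le B\le\varepsilon^{-1/2}$, so $D$ is polynomial in $1/\varepsilon$. We have $1/\varepsilon\le\kappa_2$ in the first case and $1/\varepsilon\le\kappa_1^2$ in the second. ∎

### C.3 Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, let $T=\mathcal T_k$ and $j=\min\{k,T\}$. Every $(T,k)$-successful run is $(T,j)$-successful. Theorem 2 therefore gives

$$(j+1)\kappa_r^{1/(j+r)}<CT\qquad(r=1,2),$$

and so $\Phi_k<2CT$.

On instances with $f=0$ and $g=g_1$, level calls carry no information, and the algorithm minimizes $g_1$ from values and gradients alone. Apply Theorem 2 with $r=2$ and $k=0$, with $(g_1,L_g,\epsilon_g)$ in the role of $(f_1,L_f,\epsilon_f)$. This gives $\sqrt{\kappa_g}<CT$.

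The last assertion follows from $\Phi_k=\Omega(\log\kappa)$. ∎

### C.4 Proof of Corollary 2

For the upper bound, let $j$ attain the minimum in $\Phi_k^0$, so that $j\le\lceil\ln\kappa_0\rceil$. Run Algorithm 1 from Step 3 with $l=f(0)$ and $N=\lceil\kappa_0^{1/j}\rceil$, and take $u=f(0)+\Delta$ in Step 4.

The initial level is nonempty and at most $p^*+N^j\epsilon_f$, and $u\ge p^*$. The proof of Theorem 1 therefore applies. The scans cost $O(\Phi_k^0)$. The bisection interval has length at most $(1+2^j)\Delta$, so it needs $O(\log\kappa_0)$ APG runs.

For the lower bound, take the Lipschitz instance for a pair $(T,j)$ with $0\le j\le T$. By (4) and (6),

$$\frac{|f(0)-p^*|}{\varepsilon}=\frac{4\sum_i\gamma_i^2}{\varepsilon}\le2^{11}\Big(\frac{2^{22}T}{j+1}\Big)^j.$$

Rescale the space by $R$ and multiply $f$ by $\epsilon_f/\varepsilon$. The result satisfies Assumption 2 whenever $\kappa_0$ is at least the right-hand side. In that case, Section C.2.6 rules out $(T,j)$-success with probability $1/2$ on all instances.

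For $j=0$ the right-hand side equals $2^{11}$ for every $T$, so $\mathcal T_0=\infty$ when $\kappa_0\ge2^{11}$.

For $k\ge1$, take $T=\mathcal T_k$ and $j=\min\{k,T\}\ge1$. We obtain $\kappa_0<(CT/(j+1))^j$, and hence $\Phi_k^0<CT$. The term $\sqrt{\kappa_g}$ follows as in Section C.3. ∎
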